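# Conditioning on Binary Relations in Lifted Inference: Rank-Width Is the Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

Lifted inference evaluates two-variable relational models in time polynomial in the domain size, even when unary relations are observed. Observing a binary relation makes the problem #P-hard. Some tractable kinds of binary evidence are known, but it has not been known where tractability ends. This paper locates the boundary for every class of closed-world binary evidence that is closed under deleting individuals. Assume that satisfiability of formulas of size $m$ requires circuits of size $2^{m^{\Omega(1)}}$. Then all two-variable theories can be conditioned on evidence from such a class, together with soft unary evidence, in quasi-polynomial time if and only if the class has polylogarithmic rank-width. The lower bound holds for one fixed theory, for every target language, and with unlimited compilation time. It rests on a new algebraic routing theorem with polynomial bounds, which takes the place of a grid theorem for dense graphs.

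## 1 Introduction

Knowledge compilation spends effort on a model once so that later queries are cheap. A relational model is usually queried on an observed network, such as a friendship graph, while information about individuals varies between queries. The value of first-order compilation therefore depends on which observations it can absorb.

For two-variable theories, weighted model counting is polynomial in the domain size (Van den Broeck 2011). Van den Broeck and Davis (2012) showed that this survives conditioning on unary relations, whereas conditioning on binary relations is #P-hard. Their reduction writes an arbitrary 2-CNF into the evidence, so it does not tell us *which* evidence is hard. Two tractable cases were found later: bounded Boolean rank (Van den Broeck and Darwiche 2013) and bounded treewidth (Kůla et al. 2025). Neither covers a relation as simple as a linear order. Meng et al. (2026) proved an exponential lower bound for compiling a grounded two-variable theory into DNNF, but this does not classify evidence either.

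For propositional graphical models, treewidth is known to be necessary for efficient inference (Chandrasekaran, Srebro, and Harsha 2008). Related results hold for probabilistic databases (Amarilli, Bourhis, and Senellart 2016) and, with a polylogarithmic threshold, for monadic second-order logic (Kreutzer and Tazari 2010; Ganian et al. 2014). These proofs switch off individual edges until something like a grid remains. A first-order model cannot do this, because all edges share their parameters. Indeed, cliques are the easiest case for lifted inference. The natural measure for dense graphs is rank-width, but its grid theorem (Geelen et al. 2023) lacks the polynomial bounds that are available for treewidth (Chekuri and Chuzhoy 2016).

This paper makes two main contributions. The first is a routing theorem. In a graph of bounded VC-dimension and rank-width $k$, a fixed linear network whose only adjustable parameters sit on vertices can realize every matrix of order $k^{\Omega(1)}$. The second is a characterization of the hereditary classes of evidence that admit quasi-polynomial conditioning. Its algorithmic half adapts known dynamic programming techniques. The substance is the matching lower bound, which shows that no other structure in such a class can make all two-variable theories tractable.

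## 2 Theories and Evidence

This section defines the conditioning problem and the width of evidence, and collects the known results that we use.

### 2.1 Conditioning Two-Variable Theories

A *two-variable theory* $\Sigma$ is a first-order sentence with two logical variables, possibly with equality, and without functions or constants. Each predicate has fixed rational weights for its positive and negative literals. The weight of a model is the product of the weights of its literals.

Fix a finite set of *observed* binary predicates. *Evidence* $E$ on a domain $D$ of size $n\ge2$ gives a truth value to each of their ground atoms. This is the closed-world evidence of Kůla et al. (2025). A theory may also contain unobserved predicates. A class of evidence is *hereditary* if it is closed under restriction to subdomains.

*Soft unary evidence* $w$ gives each ground unary literal its own nonnegative integer weight (Bui, Huynh, and de Salvo Braz 2012). Ordinary unary evidence corresponds to weight zero on the excluded literals. We write $\mathrm{WMC}(\Sigma|E,w)$ for the total weight of the models that agree with $E$.

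Let $\mathrm{size}_\Sigma(E)$ be the size of the smallest Boolean circuit that computes $\mathrm{WMC}(\Sigma|E,w)$ from $n$-bit weights $w$. The circuit may depend on $E$ in any way. Any compiled representation, together with its evaluation procedure, gives such a circuit of size polynomial in the representation size and query time. A lower bound on $\mathrm{size}_\Sigma(E)$ therefore applies to all target languages.

Our lower bounds use the following assumption, a weak form of the non-uniform exponential time hypothesis.

**Hypothesis H.** There is an $\eta>0$ such that, for all sufficiently large $m$, deciding satisfiability of 3-CNFs with $m$ clauses requires circuits of size $2^{m^\eta}$.

### 2.2 Rank-Width

For distinct $a,b\in D$, the *color* $\mathrm{col}(a,b)$ lists the truth values of the observed atoms on $(a,b)$ and $(b,a)$. Let $q$ be the number of possible colors. Let $E_c$ be the 0/1 matrix of the pairs of color $c$, with zero diagonal. The transpose of a color matrix is again a color matrix.

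A *decomposition* of a finite set is a rooted binary tree whose leaves are its elements. We identify each node with the set of leaves below it. The *rank-width* of $E$ is

$$\mathrm{rw}(E)=\min_{\text{decompositions of }D}\ \ \max_{\text{nodes }X,\ \text{colors }c}\ \operatorname{rank}_{\mathbb Q}E_c[X,D\setminus X].$$

**Example 1.** A linear order has rank-width one, as is seen by splitting it recursively into intervals. Its treewidth and Boolean rank grow linearly. Conversely, bounded treewidth and bounded Boolean rank each imply bounded rank-width.

For a simple graph $G$ with vertex set $V$ and adjacency matrix $A$, we define $\mathrm{rw}_{\mathbb Q}(G)$ and $\mathrm{rw}_2(G)$ in the same way, from the rank of $A[Y,V\setminus Y]$ over $\mathbb Q$ and over $\mathbb F_2$. We denote the latter rank by $\rho(Y)$. It satisfies $\rho(Y)=\rho(V\setminus Y)$ and $\rho(Y\cup Y')\le\rho(Y)+\rho(Y')$.

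The *VC-dimension* of $E$ is the largest number of columns on which the rows of some $E_c$ show all 0/1 patterns. If it is at most $d$, then by the Sauer–Shelah lemma each $E_c$ shows at most $(x+1)^d$ patterns on any $x$ columns. A graph has *growth* $d\ge1$ if its adjacency matrix satisfies this bound for all $x$.

We use three known results.

- **Fact A** (Oum and Seymour 2006). If $\mathrm{rw}_2(G)>k$, there is a *well-linked* set $W$ of $k$ vertices. This means that $\rho(Y)\ge\min(|W\cap Y|,|W\setminus Y|)$ for every $Y\subseteq V$.
- **Fact B** (Oum and Seymour 2006; Oum, Sæther, and Vatshelle 2014). If $\mathrm{rw}_{\mathbb Q}(G)=k$, a decomposition of width at most $3k+1$ over $\mathbb Q$ can be found in time $2^{O(k)}|V|^{O(1)}$.
- **Fact C** (Murota 2000, Section 4.2). Let $M$ be a matrix over a field, and let the nonzero entries of $M'$ be distinct indeterminates. If both have row set $R$ and column set $C$, then
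$$\operatorname{rank}(M+M')=\min\{\operatorname{rank}M[R',C']+|R\setminus R'|+|C\setminus C'| : M'[R',C']=0\}.$$

### 2.3 Evidence as a Graph

The graph $G_E$ has $2q+1$ vertices for each individual $a$. They are a *center* $a$ and, adjacent to it, two *pins* $(a,c,+)$ and $(a,c,-)$ for every color $c$. In addition, $(a,c,+)$ is adjacent to $(b,c,-)$ whenever $E_c(a,b)=1$.

**Lemma 1.**

1. $\mathrm{rw}_{\mathbb Q}(G_E)=O(\mathrm{rw}(E))$.
2. *Over any field, a decomposition of $G_E$ of width $r$ restricts to a decomposition of $D$ in which every $E_c[X,D\setminus X]$ has rank at most $3r$.*
3. *If $E$ has VC-dimension at most $d$, then $G_E$ has growth $d+2q+1$, and $\mathrm{rw}(E)\le(3\,\mathrm{rw}_2(G_E)+1)^d$.*

*Proof.* (1) In an optimal decomposition of $D$, replace each leaf by a tree on its $2q+1$ vertices. At an old node, the cut matrix is a direct sum of $2q$ cut matrices of $E$, up to zero rows and columns. A new node has at most $2q+1$ vertices.

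(2) Let $Y$ be a node and $X$ its set of centers. Call an individual *split* if the cut separates its center from one of its pins. Split individuals in $X$ give nonzero rows of $A[Y,V\setminus Y]$ with disjoint supports, so there are at most $r$ of them. Likewise there are at most $r$ outside $X$. Deleting them from $E_c[X,D\setminus X]$ leaves a submatrix of $A[Y,V\setminus Y]$.

(3) On $x\ge1$ columns, each of the $2q+1$ kinds of vertex shows at most $(x+1)^{d+1}$ patterns. This gives the growth bound. Now apply (2) over $\mathbb F_2$. The rows of each cut matrix are determined by their entries in at most $3r$ columns. Hence there are at most $(3r+1)^d$ distinct rows, which bounds the rank over $\mathbb Q$. □

## 3 Conditioning on Binary Relations

The following subsections develop the two directions of our main theorem, which is summarized in Figure 1. Its proof is completed in Section 4.

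**Theorem 2.** *There is a universally quantified two-variable theory $\Sigma^*$, depending only on the observed predicates, with the following property. Under Hypothesis H, these statements are equivalent for every hereditary class $\mathcal C$ of evidence:*

1. *The members of $\mathcal C$ have rank-width $(\log n)^{O(1)}$.*
2. *For every two-variable theory $\Sigma$, $\mathrm{WMC}(\Sigma|E,w)$ can be computed from $E\in\mathcal C$ and $w$ in quasi-polynomial time.*
3. *$\mathrm{size}_{\Sigma^*}(E)\le2^{(\log n)^{O(1)}}$ for $E\in\mathcal C$.*

| Rank-width of the class | Complexity of conditioning |
|---|---|
| Bounded | Polynomial for every theory |
| Polylogarithmic | Quasi-polynomial for every theory |
| Not polylogarithmic | No quasi-polynomial circuits for $\Sigma^*$, under H |

*Figure 1: Conditioning two-variable theories on a hereditary class of evidence*

### 3.1 Conditioning on Evidence of Small Rank-Width

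The algorithm follows the approach used for Ising polynomials on graphs of bounded clique-width (Kotek 2012). Bounding its tables by rational rank is an idea of Oum, Sæther, and Vatshelle (2014).

**Proposition 3.** *For a fixed two-variable theory $\Sigma$, $\mathrm{WMC}(\Sigma|E,w)$ can be computed in time $n^{O(\mathrm{rw}(E))}$ times a polynomial in the bit length of $w$.*

*Proof.* Skolemization makes $\Sigma$ universally quantified and preserves the count for all evidence and weights on the original atoms (Van den Broeck, Meert, and Darwiche 2014). We treat each assignment to the nullary predicates separately.

The *state* of $a$ is the assignment to the atoms that mention only $a$. Once all states are fixed, the remaining atoms can be summed out independently for each pair. This gives

$$\mathrm{WMC}(\Sigma|E,w)=\sum_{\sigma}\prod_a\theta_a(\sigma_a)\prod_{\{a,b\}}f(\sigma_a,\sigma_b,\mathrm{col}(a,b)),\tag{1}$$

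where $\sigma$ assigns states to individuals. The table $f$ is fixed, and its value does not depend on the order chosen for a pair. The $\theta_a$ are easily computed from $E$ and $w$.

By Lemma 1 and Fact B, we can find a decomposition of $D$ of width $k=O(\mathrm{rw}(E))$. For an assignment of states to a node $X$, let $x_i$ be the indicator vector of state $i$. The *profile* of the assignment is the tuple of all vectors $x_i^\top E_c[X,D\setminus X]$. Each vector is determined by at most $k$ fixed coordinates, with values in $\{0,\dots,n\}$. So there are $n^{O(k)}$ profiles.

For each node and profile, store one representative assignment and the total weight of all assignments with that profile, counting the factors inside the node. Consider siblings $X$ and $X'$. The number of pairs between them with states $i,j$ and color $c$ is $x_i^\top E_c[X,X']x'_j$. This is unchanged when either assignment is replaced by another with the same profile. The profile of the union is also determined by the two profiles. The parent's table is therefore obtained by going through all pairs of representatives. The root has one profile, whose weight is (1). □

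### 3.2 Routing in Graphs of Large Rank-Width

All fields in this subsection have characteristic two. For a square matrix $B$ and a diagonal matrix $\Delta$ with $I+\Delta B$ invertible, put

$$\mathrm{walk}_\Delta(B)=B(I+\Delta B)^{-1}.$$

Its formal expansion $B+B\Delta B+\cdots$ sums over walks of positive length, with $\Delta$ weighting their inner vertices. Multiplying out shows that

$$\mathrm{walk}_\Delta(B)-\mathrm{walk}_\Delta(B')=(I+B\Delta)^{-1}(B-B')(I+\Delta B')^{-1}.\tag{2}$$

In particular, the left side has the same rank as $B-B'$.

Call a graph *$m$-universal* if there are a set $S$ of $m$ vertices, a field $K$ and diagonal matrices $\Gamma,\Delta,\Lambda'$ over $K$ with the following property. The matrices $N=(A+\Gamma)^{-1}$ and $F=\mathrm{walk}_\Delta(A)$ exist, and the linear map

$$\Lambda\longmapsto(N\Lambda F\Lambda'N)[S,S]\tag{3}$$

from diagonal matrices to $K^{S\times S}$ is surjective. Thus vertex parameters alone can produce any wiring among the vertices of $S$.

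**Theorem 4.** *Let $m\ge2$. Every graph $G$ of growth $d$ with $\mathrm{rw}_2(G)>45\,m^{4d+4}$ is $m$-universal.*

The proof first tries $F=A$. If this fails, then $A$ is a low-rank perturbation of a matrix whose rows have small supports, in a sense defined below. In that case a generic $\Delta$ succeeds. The use of indeterminates to attain cut bounds comes from algebraic network coding (Koetter and Médard 2003).

**Setup** Put $s=3m^{2d+1}$ and $k=5s^2m^2=45\,m^{4d+4}$. By Fact A there is a well-linked set $W$ of size $k$. Choose any $S\subseteq W$ of size $m$. We measure a set $Z\subseteq V$ by

$$\mu(Z)=\min_{Y\supseteq Z}\max(\rho(Y),|Y\cap W|).$$

The function $\mu$ is monotone and subadditive, and $\mu(Z)\ge|Z\cap W|$.

Take independent indeterminates $\gamma_v,\delta_v$ for $v\in V$, and one more, $\varepsilon$. Let $K_0=\mathbb F_2(\gamma,\delta)$ and $K=K_0(\varepsilon)$. Put $\Gamma=\mathrm{diag}(\gamma_v)$ and $P=N[S,V]$, and let $p_v$ be column $v$ of $P$.

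**Lemma 5.** *For every nonzero $\xi\in K^S$, the set $Z=\{v:\xi^\top p_v=0\}$ has $\mu(Z)<m$.*

*Proof.* The row vector $\xi^\top P$ is nonzero and is supported on $V\setminus Z$. Its product with $A+\Gamma$ is supported on $S$. Hence $(A+\Gamma)[V\setminus Z,V\setminus S]$ has rank less than $|V\setminus Z|$.

By Fact C there are disjoint sets $V_1\subseteq V\setminus Z$ and $V_2\subseteq V\setminus S$ such that, with $V_0=V\setminus(V_1\cup V_2)$,

$$\operatorname{rank}A[V_1,V_2]+|V_0|<m.$$

It follows that $\rho(V_1)<m$ and $\rho(V_2)<m$. Since $S\subseteq W\setminus V_2$, well-linkedness gives $|V_2\cap W|<m$.

The set $Y=V\setminus V_1$ contains $Z$, and $|Y\cap W|<2m$. Therefore $|W\setminus Y|>m>\rho(Y)$. Well-linkedness now gives $|Y\cap W|\le\rho(Y)<m$. □

For $\Omega\in K^{S\times S}$, let $L_\Omega=P^\top\Omega P$. This matrix has rank at most $m$. If $\Omega\ne0$, Lemma 5 has two consequences:

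- **(Z1)** The set of indices of the zero rows of $L_\Omega$ has $\mu<m$.
- **(Z2)** The zero set of each nonzero row of $L_\Omega$ has $\mu<m$.

For (Z1), $P$ has full row rank, so row $u$ vanishes exactly when $p_u^\top\Omega=0$. Take $\xi$ to be a nonzero column of $\Omega$. For (Z2), take $\xi=\Omega^\top p_u$.

Write $\circ$ for the entrywise product. Call $F\in K^{V\times V}$ *mixing* if $\operatorname{rank}(F\circ L_\Omega)\ge m^2$ for every nonzero $\Omega\in K^{S\times S}$. The next proof uses the maximal-rank argument of Flanders (1962).

**Lemma 6.** *If $F$ is mixing, then the map (3) is surjective for some $\Lambda'$.*

*Proof.* Let $\lambda,\lambda'$ be the diagonals of $\Lambda,\Lambda'$. Since $N$ is symmetric, the matrix in (3) is $P\Lambda F\Lambda'P^\top$. Its entrywise inner product with $\Omega$ is $\lambda^\top(F\circ L_\Omega)\lambda'$. So (3) is surjective exactly when

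$$\Theta_{\lambda'}:\Omega\longmapsto(F\circ L_\Omega)\lambda'$$

is injective.

Choose $\lambda'$ to maximize the rank $r$ of $\Theta_{\lambda'}$, and suppose that $r<m^2$. Take $\Omega\ne0$ in the kernel, and $\Omega_1,\dots,\Omega_r$ with independent images. As $F$ is mixing, some vector $\Theta_{\lambda''}(\Omega)$ lies outside the image of $\Theta_{\lambda'}$. The vectors

$$\Theta_{\lambda'+x\lambda''}(\Omega_1),\ \dots,\ \Theta_{\lambda'+x\lambda''}(\Omega_r),\ \Theta_{\lambda''}(\Omega)$$

are independent at $x=0$. Since $K$ is infinite, they are also independent for some $x\ne0$. But $\Theta_{\lambda'+x\lambda''}(\Omega)=x\,\Theta_{\lambda''}(\Omega)$, so $\Theta_{\lambda'+x\lambda''}$ has rank greater than $r$. This is a contradiction. □

The growth bound is used only in the following lemma.

**Lemma 7.** *If $A$ is not mixing, then $A=A_0+A'$ over $\mathbb F_2$, where $\operatorname{rank}A_0\le s$ and the support of every row of $A'$ has $\mu\le s$.*

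*Proof.* Choose $\Omega\ne0$ with $\operatorname{rank}(A\circ L)<m^2$, where $L=L_\Omega$. Let $C$ index a column basis of $A\circ L$. There are coefficients $\beta_{cv}$ such that, for all $u$ and $v$,

$$A(u,v)\,p_u^\top\Omega p_v=\sum_{c\in C}\beta_{cv}\,A(u,c)\,p_u^\top\Omega p_c.$$

Group the vertices $u$ by their pattern $A[u,C]$. There are at most $m^{2d}$ groups. Within a group $Q$, the right side equals $p_u^\top\xi_{Q,v}$ for a vector $\xi_{Q,v}$ that does not depend on $u$. Since $A(u,v)$ is 0 or 1, every $u\in Q$ satisfies

$$p_u^\top\xi_{Q,v}=0\qquad\text{or}\qquad p_u^\top(\xi_{Q,v}-\Omega p_v)=0.$$

Call $Q$ *heavy* if $\mu(Q)\ge2m$. For a heavy group, Lemma 5 and subadditivity force one of the two vectors to be zero. Hence there is a bit $b_Q(v)$ with $\xi_{Q,v}=b_Q(v)\,\Omega p_v$. Consequently,

$$A(u,v)=b_Q(v)\quad\text{whenever }u\in Q\text{ and }L(u,v)\ne0.\tag{4}$$

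By (Z1), the other groups and the indices of the zero rows of $L$ all lie in one set $Y$ with $\max(\rho(Y),|Y\cap W|)\le2m^{2d+1}+m$.

For $u\notin Y$, let row $u$ of $A_0$ be $b_Q$, where $Q$ is the group of $u$. For $u\in Y$, let it agree with $A$ outside $Y$ and be zero on $Y$. Then $\operatorname{rank}A_0\le m^{2d}+\rho(Y)\le s$. A row of $A'=A-A_0$ with $u\in Y$ is supported in $Y$. The support of any other row has $\mu<m$, by (4) and (Z2). □

The last lemma adapts the technique of grouping terminals along a spanning tree (Chekuri, Khanna, and Shepherd 2004). We cannot delete edges to obtain a tree, so we use breadth-first layers and row bases.

**Lemma 8.** *Let $A=A_0+A'$ be as in Lemma 7, and let $\Delta=\varepsilon\,\mathrm{diag}(\delta_v)$. Then $F=\mathrm{walk}_\Delta(A)$ is mixing.*

*Proof.* Let $F'=\mathrm{walk}_\Delta(A')$. Both $F$ and $F'$ exist because $\Delta$ vanishes at $\varepsilon=0$. By (2), $\operatorname{rank}(F-F')\le s$. We view $A'$ as a directed graph.

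*Step 1: a root.* If no arc leaves a set $Y$, then $\rho(Y)\le\operatorname{rank}A_0\le s$. Hence $|Y\cap W|\le s$ or $|W\setminus Y|\le s$. This applies to the set reachable from a vertex, including the vertex itself, and to unions of such sets.

Suppose that every vertex reaches at most $s$ elements of $W$. Adding reachable sets one at a time then yields a union $Y$ with $s<|Y\cap W|\le2s$. This is impossible because $k>3s$. So the set $X$ reachable from some vertex $x_0$ contains at least $k-s$ elements of $W$.

*Step 2: forward arcs.* For $v\in X$, let its *depth* $h(v)$ be its distance from $x_0$. Put $J=\mathrm{diag}(\varepsilon^{h(v)})$ and $H_\varepsilon=\varepsilon JA'[X,X]J^{-1}$. An arc $uv$ has entry $\varepsilon^{1+h(u)-h(v)}$, and this exponent is nonnegative. At $\varepsilon=0$ we obtain the adjacency matrix $H$ of the *forward* arcs, those with $h(v)=h(u)+1$. Specialization cannot increase rank, so for every $Y\subseteq V$,

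$$\operatorname{rank}H[X\cap Y,X\setminus Y]\le\rho(Y)+s.\tag{5}$$

Write $\delta$ for $\mathrm{diag}(\delta_v)_{v\in X}$. Since no arc leaves $X$,

$$\varepsilon JF'[X,X]J^{-1}=\mathrm{walk}_\delta(H_\varepsilon).\tag{6}$$

The forward arcs are acyclic, so $\det(I+\delta H)=1$. Thus (6) is defined at $\varepsilon=0$, where its value is $F_0=\mathrm{walk}_\delta(H)$.

Let $R(x)$ be the set of vertices reachable from $x$ by a nonempty forward path. Distinct forward paths with the same ends have distinct sets of inner vertices, so their monomials do not cancel. Hence $F_0(x,v)\ne0$ exactly when $v\in R(x)$.

Deleting the forward arcs that leave $Y$ makes the block $[X\cap Y,X\setminus Y]$ of the walk matrix zero. By (2) and (5),

$$\operatorname{rank}F_0[X\cap Y,X\setminus Y]\le\rho(Y)+s.\tag{7}$$

*Step 3: groups.* Initially all elements of $W$ are unmarked. While some $R(x)$ contains at least $m$ unmarked elements of $W$, choose such an $x$ of greatest depth and mark all these elements. Let $x_1,\dots,x_t$ be the chosen vertices, and let $W_i$ be the set marked at step $i$.

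We claim that $|W_i|\le2sm$. The out-neighbors of $x_i$ lie in a set $Y$ with $\rho(Y)\le s$ and $|Y\cap W|\le s$. By (5), the matrix $H[R(x_i)\cap Y,X\setminus Y]$ has a row basis of at most $2s$ vertices.

Take any $v\in R(x_i)\setminus Y$. A forward path from $x_i$ to $v$ has its second vertex in $Y$, so it uses an arc from $R(x_i)\cap Y$ to some $v'\notin Y$. Column $v'$ of our matrix is then nonzero. Hence some basis vertex $y$ has a forward arc to $v'$, and $v\in R(y)$.

Each basis vertex is deeper than $x_i$, so its set $R(y)$ contains fewer than $m$ unmarked elements. Thus $|W_i|\le s+2s(m-1)\le2sm$, as claimed.

At the end, $R(x_0)=X\setminus\{x_0\}$ has fewer than $m$ unmarked elements. Therefore

$$t\ge\frac{k-s-m}{2sm}\ge2sm.$$

By construction, $F_0(x_i,v)$ is nonzero for $v\in W_i$, and zero for $v\in W_j$ with $j>i$. Any choice of $v_i\in W_i$, for any set of indices, thus gives a nonsingular triangular submatrix of $F_0$.

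*Step 4: rank.* Let $\Omega\ne0$. Multiplying by a power of $\varepsilon$, we may assume that $\Omega$ is defined at $\varepsilon=0$ and has a nonzero value $\Omega_0$ there. Put $L_0=L_{\Omega_0}$. By (Z1), the indices of its zero rows lie in a set $Y$ with $\rho(Y)<m$ and $|Y\cap W|<m$.

For every $i$ with $x_i\in Y$, we can choose $v_i\in W_i\setminus Y$. By triangularity and (7), there are at most $m+s$ such indices.

For every other $i$, (Z2) provides a $v_i\in W_i$ with $L_0(x_i,v_i)\ne0$. These choices give a nonsingular triangular submatrix of $F_0\circ L_0[X,X]$ of order at least $t-m-s$. By (6), the matrix $F_0\circ L_0[X,X]$ arises from $(F'\circ L_\Omega)[X,X]$ by scaling rows and columns and setting $\varepsilon=0$. Hence $\operatorname{rank}(F'\circ L_\Omega)\ge t-m-s$.

Rank is submultiplicative under $\circ$, so $(F-F')\circ L_\Omega$ has rank at most $sm$. We conclude that

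$$\operatorname{rank}(F\circ L_\Omega)\ge t-m-s-sm\ge s(m-1)-m\ge m^2.\qquad\square$$

*Proof of Theorem 4.* If $A$ is mixing, take $\Delta=0$, so that $F=A$. Otherwise Lemmas 7 and 8 give a $\Delta$ for which $F$ is mixing. In both cases Lemma 6 applies. □

### 3.3 Conditioning on Universal Evidence

We now turn universality into hardness. The binary evidence stays fixed, and the problem instance is placed entirely in the unary weights.

**Three-Dimensional Matching** An instance of $\mathrm{3DM}_m$ consists of a number $r\le m$ and a list of $m$ triples in $\{1,\dots,r\}^3$. A *matching* is a set of triples that pairwise differ in every coordinate. The question is whether there is a matching of size $r$. This problem is NP-complete (Karp 1972), and instances can be padded by repeating triples. Under Hypothesis H it therefore needs circuits of size $2^{m^{\eta'}}$, for some $\eta'>0$ and all large $m$.

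**Lemma 9.** *There is a universally quantified two-variable theory $\Sigma^*$, depending only on the observed predicates, with the following property. If $G_E$ has an $m$-universal induced subgraph, then $\mathrm{3DM}_m$ has circuits of size $n^{O(1)}\,\mathrm{size}_{\Sigma^*}(E)$.*

*Proof.* Let the subgraph have vertex set $V$ and adjacency matrix $A$. Put $\nu=|V|$, so that $m\le\nu=O(n)$.

*Step 1: a finite field.* Regard the diagonal entries of $\Gamma,\Delta,\Lambda'$ as variables. Universality implies that some minor of order $m^2$ of the map (3) is a nonzero rational function over $\mathbb F_2$. Multiplying its numerator by $\det(A+\Gamma)\det(I+\Delta A)$ gives a nonzero polynomial of degree $O(m^2\nu)$. This polynomial has a non-root over every field of characteristic two whose size exceeds its degree.

We may therefore take $K=\mathbb F_{2^e}$, with $e$ a sufficiently large constant multiple of $\nu^2$. We hard-wire $K,S,\Gamma,\Delta,\Lambda'$ and a right inverse of (3) into the circuit.

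*Step 2: matchings as determinants.* Index the triples by $S$. For $j=1,2,3$, let $M_j(x,x')$ be 1 if triples $x$ and $x'$ agree in coordinate $j$, and 0 otherwise. For $T\subseteq S$, the matrix $M_j[T,T]$ either is the identity or has two equal rows. Hence $\prod_j\det M_j[T,T]$ is 1 for matchings and 0 for all other sets. With a formal variable $z$, put

$$\Phi(z)=\sum_{T\subseteq S}\ \prod_{x\in T}(y_xz)\prod_{j=1}^3\det M_j[T,T].$$

The coefficient of $z^r$ is a nonzero polynomial in the $y_x$ exactly for positive instances. There are at most $m^{3m+1}$ instances, so the product of these polynomials over the positive instances has degree at most $m^{3m+2}<|K|$. We hard-wire values $y_x\in K$ at which none of them vanishes. It now suffices to compute $\Phi$.

*Step 3: determinants as permanents.* The circuit computes diagonal matrices $\Lambda_j$ that (3) maps to $M_j$. It then forms

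$$B_j=\begin{pmatrix}A+\Gamma&0&\Lambda_j&0\\0&A&I&0\\0&I&\Delta&\Lambda'\\0&0&0&A+\Gamma\end{pmatrix},$$

with rows and columns indexed by $V\times\{1,2,3,4\}$. Its determinant is $\kappa=\det(A+\Gamma)^2\det(I+\Delta A)\ne0$. Back substitution shows that block $(1,4)$ of $B_j^{-1}$ is $N\Lambda_jF\Lambda'N$.

Let $B_{j,T}$ be obtained from $B_j$ by deleting the rows $T\times\{4\}$ and the columns $T\times\{1\}$. Determinant and permanent coincide in characteristic two, so Jacobi's complementary minor identity gives

$$\operatorname{per}B_{j,T}=\kappa\det M_j[T,T].$$

*Step 4: permanents as sums over subsets.* Represent the elements of $K$ by polynomials in a variable $\tau$, of degree less than $e$ and with coefficients 0 and 1. Regard them as elements of $\mathbb Z[\tau]$. For a matrix $B$ of order $\ell$ over this ring, define

$$\mathrm{cov}(B)=\sum_{U,U'}(-1)^{|U|+|U'|}\prod_{u\in U,\ u'\in U'}(1+2B(u,u')),$$

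where $U$ ranges over sets of rows and $U'$ over sets of columns.

Expand the products. A set of positions cancels from the sum unless it meets every row and every column, in which case it occurs with sign $+1$. Such a set has at least $\ell$ elements, with equality exactly for permutations. Thus $\mathrm{cov}(B)\equiv2^\ell\operatorname{per}B\pmod{2^{\ell+1}}$.

Since $B_{j,T}$ has order $4\nu-|T|$, the polynomial

$$\Psi=\sum_{T\subseteq S}\ \prod_{x\in T}(8y_xz)\prod_{j=1}^3\mathrm{cov}(B_{j,T})\ \in\ \mathbb Z[\tau,z]$$

is divisible by $2^{12\nu}$. The image of $\Psi/2^{12\nu}$ in $K[z]$ is $\kappa^3\Phi$. So it suffices to compute $\Psi$.

*Step 5: the theory.* A term of $\Psi$ chooses $T$, three sets of rows and three sets of columns. This takes 25 bits per vertex. Let the *state* of an individual consist of the $25(2q+1)$ bits of its vertices in $G_E$.

Set $\theta_a(i)=0$ if state $i$ sets a bit at a vertex outside $V$, puts a vertex outside $S$ into $T$, or selects a deleted row or column. Otherwise, let $\theta_a(i)\in\mathbb Z[\tau,z]$ be the product of all signs and factors that involve only vertices of $a$.

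Every remaining factor comes from a selected row of an individual $a$ and a selected column of another individual $b$ in the same $B_j$. It equals 3 if their vertices are adjacent and they have the same block index in $\{1,2,4\}$. Otherwise it equals 1. Adjacency between the vertices of $a$ and $b$ is determined by $\mathrm{col}(a,b)$. Hence

$$\Psi=\sum_\sigma\prod_a\theta_a(\sigma_a)\prod_{a\ne b}3^{\,g(\sigma_a,\sigma_b,\mathrm{col}(a,b))},\tag{8}$$

where the table $g$ of nonnegative integers depends only on the observed predicates.

The theory $\Sigma^*$ has a unary predicate $\mathrm t_i$ for each state, with clauses saying that exactly one holds of each individual. For all states $i,i'$ and colors $c$, it also contains

$$\mathrm h_{ii'c}(X,Y)\ \Rightarrow\ \mathrm t_i(X)\wedge\mathrm t_{i'}(Y)\wedge\mathrm{col}(X,Y)=c\ \wedge\ X\ne Y.$$

The color condition abbreviates a conjunction of observed literals. Positive $\mathrm h_{ii'c}$-literals have weight $3^{g(i,i',c)}-1$, and all other weights are 1. Give $\mathrm t_i(a)$ the weight $\theta_a(i)$. Summing out the $\mathrm h$-atoms then yields exactly (8).

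*Step 6: integer weights.* Each $\theta_a(i)$ is a product of boundedly many polynomials of degree $O(e)$ with bounded coefficients. So $\Psi$ has polynomially bounded degrees, and its coefficients have polynomially many bits. Substituting suitable powers $2^{n^{O(1)}}$ for $\tau$ and $z$ gives an integer of polynomial bit length from which all coefficients can be read.

This integer is recovered from its residues modulo the first $n^{O(1)}$ primes. For each such prime $p$, replace the substituted weights by their representatives in $\{1,\dots,p\}$ and compute $\mathrm{WMC}(\Sigma^*|E,w)$. The result has the right residue, because (8) is an integer polynomial in the weights.

We have made polynomially many queries with $O(\log n)$-bit weights, and all other work takes polynomial size. The weights fit in $n$ bits for all but finitely many $n$, and those cases are absorbed in the factor $n^{O(1)}$. □

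## 4 Consequences for Lifted Probabilistic Inference

Conditional probabilities in two-variable Markov logic networks are ratios of weighted model counts, so the preceding results apply to them.

**Positive Result** By Proposition 3, these probabilities can be computed in polynomial time on evidence of bounded rank-width. This includes bounded Boolean rank and bounded treewidth, as well as linear orders and equivalence relations. The algorithm also handles a partially observed predicate, once it is encoded by two observed predicates for its true and false atoms (Van den Broeck and Darwiche 2013).

**Negative Result** When the VC-dimension is bounded, every individual piece of evidence of large rank-width is hard.

**Theorem 10.** *Assume Hypothesis H. For every $d$ there is an $\alpha>0$ such that all evidence $E$ of VC-dimension at most $d$ and rank-width $k$ satisfies*

$$2^{k^\alpha}/n^{O(1)}\ \le\ \mathrm{size}_{\Sigma^*}(E)\ \le\ n^{O(k)}.$$

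*Proof.* The upper bound is Proposition 3. For the lower bound we may assume that $k$ is large. By Lemma 1, $G_E$ has bounded growth and $\mathrm{rw}_2(G_E)\ge k^{\Omega(1)}$. By Theorem 4 it is $m$-universal for some $m\ge k^{\Omega(1)}$. Lemma 9 gives $n^{O(1)}\,\mathrm{size}_{\Sigma^*}(E)\ge2^{m^{\eta'}}$. □

For hereditary classes, the assumption on VC-dimension can be removed.

*Proof of Theorem 2.* Proposition 3 shows that (1) implies (2). Simulating the algorithm by circuits shows that (2) implies (3).

Assume (3), and suppose that $\mathcal C$ has unbounded VC-dimension. Given $m\ge2$, put $t=45m^{16}+2$. The $t\times t$ grid has $\mathrm{rw}_2=t-1$ (Jelínek 2010). It has growth 3, since it shows at most $4x+1$ patterns on $x$ columns. By Theorem 4 it is $m$-universal.

Choose $E\in\mathcal C$ such that some $E_c$ shows all patterns on $t^2$ columns. Identify these columns with the vertices of the grid, colored like a chessboard. For each black vertex $x$, choose an individual $a_x$ whose row, on these columns, indicates $x$ and its neighbors. These individuals are distinct. The pins $(a_x,c,+)$ for black $x$ and $(y,c,-)$ for white $y$ induce the grid in $G_E$.

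Restrict $E$ to the at most $t^2=m^{O(1)}$ individuals involved. The result belongs to $\mathcal C$. By (3) and Lemma 9, $\mathrm{3DM}_m$ has circuits of size $2^{(\log m)^{O(1)}}$, contrary to Hypothesis H.

So $\mathcal C$ has bounded VC-dimension. Theorem 10 and (3) now give $\mathrm{rw}(E)^\alpha\le(\log n)^{O(1)}$ throughout $\mathcal C$, which is (1). □

The lower bounds also hold for exact conditional probabilities of unary atoms. All unary weights in the queries of Lemma 9 are positive, so any fixed assignment of states has a positive, easily computed weight. Its probability is a product of $n$ conditional probabilities of unary atoms. Dividing its weight by its probability gives the weighted model count.

**Example 2.** Suppose that the evidence records which people were born within a year of each other. The resulting unit interval graphs form a hereditary class of bounded VC-dimension. They contain no induced cycle of length greater than three, and hence no induced grid. Their clique-width can nevertheless be $\Omega(\sqrt n)$ (Golumbic and Rotics 2000). Clique-width is at most twice the largest number of distinct rows in the cut matrices of a decomposition (Rao 2008), and here that number is polynomial in the rank. The rank-width therefore reaches $n^{\Omega(1)}$. Under Hypothesis H, compiling $\Sigma^*$ on this evidence can require size $2^{n^{\Omega(1)}}$.

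One might expect a sharper theorem, in which polynomial time corresponds to bounded rank-width. That statement is false.

**Example 3.** For each $t$, subdivide every edge of the $t\times t$ grid $2^{t^2}$ times, and take all induced subgraphs. This hereditary class has unbounded rank-width, since subdivision does not decrease $\mathrm{rw}_2$. A member that is not a forest has more than $2^{t^2}$ vertices, and becomes a forest when its at most $t^2<\log_2n$ original grid vertices are removed. We can enumerate the polynomially many assignments of states to these vertices and absorb their factors into the $\theta_a$ of Equation 1. The dynamic program of Proposition 3 then handles the forest. Every two-variable theory is thus polynomial on this class.

## 5 Conclusions

Van den Broeck and Davis showed that binary evidence can defeat lifted inference. For hereditary classes of closed-world evidence, we have determined when it does. Under Hypothesis H, quasi-polynomial conditioning is possible for all two-variable theories exactly when the rank-width is polylogarithmic. Neither a new circuit language nor more compilation time can move this boundary.

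Two questions remain open. Our lower bound uses soft unary evidence with $O(\log n)$-bit weights, and we do not know whether truth values alone suffice. We also do not know whether Theorem 10 holds without a bound on the VC-dimension, which would extend the characterization to classes that are not hereditary.

## References

Amarilli, A.; Bourhis, P.; and Senellart, P. 2016. Tractable lineages on treelike instances: Limits and extensions. In *Proceedings of PODS*.

Bui, H.; Huynh, T.; and de Salvo Braz, R. 2012. Exact lifted inference with distinct soft evidence on every object. In *Proceedings of AAAI*.

Chandrasekaran, V.; Srebro, N.; and Harsha, P. 2008. Complexity of inference in graphical models. In *Proceedings of UAI*.

Chekuri, C., and Chuzhoy, J. 2016. Polynomial bounds for the grid-minor theorem. *Journal of the ACM* 63(5).

Chekuri, C.; Khanna, S.; and Shepherd, F. B. 2004. The all-or-nothing multicommodity flow problem. In *Proceedings of STOC*.

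Flanders, H. 1962. On spaces of linear transformations with bounded rank. *Journal of the London Mathematical Society* 37.

Ganian, R.; Hliněný, P.; Langer, A.; Obdržálek, J.; Rossmanith, P.; and Sikdar, S. 2014. Lower bounds on the complexity of MSO₁ model-checking. *Journal of Computer and System Sciences* 80(1).

Geelen, J.; Kwon, O.; McCarty, R.; and Wollan, P. 2023. The grid theorem for vertex-minors. *Journal of Combinatorial Theory, Series B* 158.

Golumbic, M. C., and Rotics, U. 2000. On the clique-width of some perfect graph classes. *International Journal of Foundations of Computer Science* 11(3).

Jelínek, V. 2010. The rank-width of the square grid. *Discrete Applied Mathematics* 158(7).

Karp, R. M. 1972. Reducibility among combinatorial problems. In *Complexity of Computer Computations*. Plenum.

Koetter, R., and Médard, M. 2003. An algebraic approach to network coding. *IEEE/ACM Transactions on Networking* 11(5).

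Kotek, T. 2012. Complexity of Ising polynomials. *Combinatorics, Probability and Computing* 21(5).

Kreutzer, S., and Tazari, S. 2010. Lower bounds for the complexity of monadic second-order logic. In *Proceedings of LICS*.

Kůla, V.; Kuang, Q.; Wang, Y.; Wang, Y.; and Kuželka, O. 2025. Tractable weighted first-order model counting with bounded treewidth binary evidence. arXiv:2511.09174.

Meng, Q.; Pu, J.; Niu, H.; Wang, Y.; Wang, Y.; and Kuželka, O. 2026. On knowledge compilation for two-variable first-order logic. arXiv:2605.11796.

Murota, K. 2000. *Matrices and Matroids for Systems Analysis*. Springer.

Oum, S.; Sæther, S. H.; and Vatshelle, M. 2014. Faster algorithms for vertex partitioning problems parameterized by clique-width. *Theoretical Computer Science* 535.

Oum, S., and Seymour, P. 2006. Approximating clique-width and branch-width. *Journal of Combinatorial Theory, Series B* 96(4).

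Rao, M. 2008. Clique-width of graphs defined by one-vertex extensions. *Discrete Mathematics* 308(24).

Van den Broeck, G. 2011. On the completeness of first-order knowledge compilation for lifted probabilistic inference. In *Proceedings of NIPS*.

Van den Broeck, G., and Darwiche, A. 2013. On the complexity and approximation of binary evidence in lifted inference. In *Proceedings of NIPS*.

Van den Broeck, G., and Davis, J. 2012. Conditioning in first-order knowledge compilation and lifted probabilistic inference. In *Proceedings of AAAI*.

Van den Broeck, G.; Meert, W.; and Darwiche, A. 2014. Skolemization for weighted first-order model counting. In *Proceedings of KR*.
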